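# Improvement and Worst-Case Rates of Optimistic Policy Iteration with Sample Averages

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies Tsitsiklis' optimistic policy iteration for finite discounted Markov decision processes with costs bounded by one and effective horizon $H=1/(1-\gamma)$. Each iteration simulates one path from every state, and paths from different states may be dependent. With plain sample averages, we show that the current policy improves the average of its last $n$ predecessors within $H^2/\sqrt n$, and is within $H^{7/2}/\sqrt t$ of optimal after $t$ iterations. Both bounds hold with high probability, up to logarithmic factors. For large $H$, the second bound is tight over this class of dependent simulations, and no deterministic stepsizes that weight new observations at least as much as old ones do better. For TD($\lambda$) evaluation with sample averages, the worst-case exponent of $t$ is exactly $\min\{1/2,(1-\gamma)/(1-\gamma\lambda)\}$.

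## 1. INTRODUCTION

Consider a Markov decision process (MDP) with finite state and action sets $X$ and $A$, transition probabilities $P^a_{xy}$, and costs $|C(x,a)|\le1$. Fix a discount factor $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. A policy $\pi:X\to A$ has the value

$$V^\pi(x)=E\Big[\sum_{i\ge0}\gamma^iC(x_i,\pi(x_i))\,\Big|\,x_0=x\Big],$$

and $V^*=\min_\pi V^\pi$ is the optimal value.

The optimistic policy iteration (PI) of Tsitsiklis [11] keeps an estimate $J_t$ and a policy $\mu_t$ that is greedy for it. It simulates one path of $\mu_t$ from each state $x$, observes the discounted cost $G_t(x)$, and sets

$$J_{t+1}(x)=(1-\alpha_t)J_t(x)+\alpha_tG_t(x).\tag{1}$$

With $\alpha_t=1/(t+1)$, the estimate is the *sample average* of all observed costs, as in Monte Carlo control [9].

Tsitsiklis proved almost sure convergence. Chang [1] raised two objections: the policies need not improve their predecessors, and no finite-time bound on $V^{\mu_t}-V^*$ was available. He turned to parallel rollout and policy switching over a fixed set of heuristics, and bounded their error relative to that set by Bellman residuals.

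There is reason to expect sample averaging to be very slow. The proof in [11] ends in a comparison with a $\gamma$-contraction, which under these stepsizes forgets errors at the rate $t^{-(1-\gamma)}$. For Q-learning this slowness is real, and the number of iterations can be exponential in $H$ [4] [10].

This paper answers both objections for the unmodified algorithm.

- With sample averages, $\mu_t$ approximately improves the average of every block of its most recent predecessors. Up to logarithmic factors, $H^7/\epsilon^2$ iterations give an $\epsilon$-optimal policy (Theorem 1).
- The exponent 7 is exact if paths from different states may be dependent, as the convergence proofs in [1] and [11] allow. This holds for all deterministic stepsizes that decay no faster than sample averaging (Theorem 2).
- With TD($\lambda$) evaluation and sample averages, the worst-case rate is $t^{-1/2}$, up to logarithms, if and only if $\lambda\ge2-1/\gamma$ (Theorem 3).

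Asymptotic convergence has been extended by Liu [7] and by Oliviers and Vinnicombe [8]. The latter use the fact that the noise-free dynamics improve the policy, and Lemma 2.1 below is a quantitative, noisy counterpart of that fact. Other analyses change the algorithm, by adding lookahead [12] or by evaluating each policy accurately before replacing it [2].

We use the reduction of policy error to a regret at each state from Even-Dar, Kakade and Mansour [3]. They run a no-regret algorithm at each state. Optimistic PI instead runs follow-the-leader, whose regret is linear on alternating losses [6]. Our main task is to determine how much alternation an MDP can produce.

## 2. STOCHASTIC ITERATIVE COMPUTATION

Let $P_\pi$ be the transition matrix of $\pi$, and define

$$T_\pi\Phi(x)=C(x,\pi(x))+\gamma P_\pi\Phi(x),\qquad T\Phi=\min_\pi T_\pi\Phi .$$

Thus $T_{\mu_t}J_t=TJ_t$. Inequalities between functions are pointwise, $\|\cdot\|$ is the maximum norm, and $\lesssim$ hides absolute constants. We assume $\|J_0\|\le H$. We use the standard identity

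$$V^\pi-\Phi=\sum_{j\ge0}(\gamma P_\pi)^j(T_\pi\Phi-\Phi).\tag{2}$$

Let $\mathcal F_t$ be the history before the paths of iteration $t$ are drawn, including $\mu_t$. The only assumption on the simulation is the following.

**(S)** Given $\mathcal F_t$, the path from each $x$ has the law of the Markov chain of $\mu_t$ started at $x$. The joint law of these paths is arbitrary.

For $\delta\in(0,1)$, put $\Lambda_t=\log(80|X||A|t^3/\delta)$.

### 2.1 Monte Carlo Policy Evaluation

**Theorem 1.** Assume (S) and $\alpha_t=1/(t+1)$. With probability at least $1-\delta$, for all $1\le n\le t$,

$$V^{\mu_t}\le\frac1n\sum_{k=t-n}^{t-1}V^{\mu_k}+6H^2\sqrt{\Lambda_t/n},\tag{3}$$

$$\|V^{\mu_t}-V^*\|\le200\,H^{7/2}\sqrt{\Lambda_t/t}.\tag{4}$$

Write $V_k=V^{\mu_k}$ and $w_k=G_k-V_k$, and let

$$q_k(x,a)=C(x,a)+\gamma\sum_yP^a_{xy}V_k(y),\qquad e_k(x,a)=\gamma\sum_yP^a_{xy}w_k(y).$$

The greedy rule then reads

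$$\mu_t(x)\in\arg\min_aS_t(x,a),\qquad S_t=\sum_{k<t}(q_k+e_k).\tag{5}$$

Define the regret at $x$ by

$$R_t(x)=\sum_{k<t}(q_k+e_k)(x,\mu_k(x))-\min_aS_t(x,a).$$

We have $R_0=0$, and $R_t$ is nondecreasing because

$$R_{t+1}(x)-R_t(x)=S_{t+1}(x,\mu_t(x))-\min_aS_{t+1}(x,a).$$

The next two lemmas are deterministic. They apply to any errors $e_k$ for which (5) holds. Call an interval $[s,u)$ of length $n=u-s$ *$B$-regular* if, for all $x$ and $a$,

$$\Big|\sum_{k=s}^{u-1}e_k(x,a)\Big|\le\frac B2\sqrt n,\qquad\Big|\sum_{k=s}^{u-1}e_k(x,\mu_k(x))\Big|\le\frac B2\sqrt n .$$

A bar, as in $\bar V_{s,u}$, denotes the average over $k\in[s,u)$.

**Lemma 2.1.** If $[s,u)$ is $B$-regular and has length $n$, then

$$\frac{R_u-R_s}n\le\bar V_{s,u}-V_u+\frac{HB}{\sqrt n}.\tag{6}$$

**Proof:** By (5),

$$S_u(x,\mu_u(x))-S_s(x,\mu_u(x))\le\min_aS_u(x,a)-\min_aS_s(x,a).$$

Express the right side through $R_u-R_s$ and use regularity. This gives

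$$\frac1n\sum_{k=s}^{u-1}\big[q_k(x,\mu_u(x))-q_k(x,\mu_k(x))\big]\le\frac B{\sqrt n}-\frac{R_u(x)-R_s(x)}n.\tag{7}$$

The left side equals $(T_{\mu_u}\bar V_{s,u}-\bar V_{s,u})(x)$. Apply (2). Since $R_u-R_s\ge0$, we may drop its contribution from all terms with $j\ge1$, which yields (6). ∎

Thus regret beyond the noise allowance must be paid for by an actual decrease in value. The available decrease is itself bounded by earlier regret, and this closes an induction.

**Lemma 2.2.** Let $n_0$ be an integer with $1\le n_0\le\min\{B^2,t\}$. If every subinterval of $[0,2t)$ of length at least $n_0$ is $B$-regular, then

$$\|V_t-V^*\|\le34H^{5/2}B/\sqrt t.$$

**Proof:** Let $D_k=V_k-V^*\ge0$, let $\pi^*$ be optimal, and let $n_0\le k\le t$. Comparing with the action $\pi^*(x)$ in the definition of $R_k$ gives

$$k(\bar V_{0,k}-T_{\pi^*}\bar V_{0,k})\le R_k+B\sqrt k .$$

By (2), $\bar V_{0,k}-V^*\le H(\|R_k\|+B\sqrt k)/k$. Lemma 2.1 with $s=0$ then gives

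$$\|D_k\|\le H(\|R_k\|+2B\sqrt k)/k.\tag{8}$$

Put $K=32H^{3/2}B$. By (8), it suffices to prove $\|R_v\|\le K\sqrt v$ for $n_0\le v\le t$. We use induction on $v$.

If $v<32Hn_0$, then $|q_k|\le H$ and $n_0\le B^2$ give $\|R_v\|\le2Hv+B\sqrt v\le K\sqrt v$.

Otherwise let $n=\lfloor v/(32H)\rfloor$ and $p=\lfloor v/4\rfloor+1$. Then

$$n\ge\max\{n_0,v/(64H)\},\qquad p-n\ge7v/32\ge n_0 .$$

Sum (6), with $s=u-n$, over $u=p,\dots,v+n-1$. There are at most $v$ terms. The left sides add up to

$$\frac1n\sum_{u=v}^{v+n-1}R_u-\frac1n\sum_{u=p-n}^{p-1}R_u\ \ge\ R_v-R_{p-1}.$$

On the right, replace each $V_k$ by $D_k$. The total coefficient of $D_k$ is at most 1 for $k<p$ and at most 0 for $k\ge p$. Hence

$$\|R_v\|\le\|R_{p-1}\|+\sum_{k=p-n}^{p-1}\|D_k\|+\frac{vHB}{\sqrt n}.$$

By induction, the first term is at most $K\sqrt v/2$. By (8) and induction, the second is at most $2nHK/\sqrt{7v/32}\le K\sqrt v/4$. The third is at most $8H^{3/2}B\sqrt v=K\sqrt v/4$. ∎

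**Proof of Theorem 1:** By (S), the sequences $e_k(x,a)$, $e_k(x,\mu_k(x))$ and $w_k(x)$ are martingale differences bounded by $2H$. There are at most $3|X||A|$ of them. By Azuma's inequality and a union bound, with probability at least $1-\delta$ their sums over all intervals $[s,u)$ are bounded in absolute value by

$$2H\sqrt{2(u-s)\log(10|X||A|u^3/\delta)}.$$

On this event, for every $t$, all subintervals of $[0,2t)$ are $B$-regular with $B=4H\sqrt{2\Lambda_t}$. Lemma 2.1 gives (3), and Lemma 2.2 with $n_0=1$ gives (4). ∎

The lemmas also cover a model-free, asynchronous version. At each iteration, draw one pair $(x,a)$, independently of the past, from a fixed distribution with $p(x,a)\ge p_{\min}>0$. Simulate one path that starts with this pair and then follows $\mu_t$. Let $Q_t(x,a)$ be the average cost of the earlier paths *started* at $(x,a)$, or zero if there are none. Take $\mu_t(x)\in\arg\min_aQ_t(x,a)$.

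**Corollary 2.1.** For this algorithm and each $t\ge1$, with probability at least $1-\delta$,

$$\|V^{\mu_t}-V^*\|\lesssim H^{7/2}\Lambda_t^{3/2}/\sqrt{p_{\min}t}.$$

**Proof:** Write $\Lambda=\Lambda_t$. We use Freedman's inequality [5]: a martingale sum with increments bounded by $b$ and total conditional variance at most $v$ is $\lesssim\sqrt{v\Lambda}+b\Lambda$ in absolute value, except with probability $e^{-\Lambda}$.

Set $S_k=kQ_k$ and $e_k=S_{k+1}-S_k-q_k$, so that (5) holds. Fix a pair with probability $p$. Let $I_k$ indicate its selection, let $N_k=\sum_{j<k}I_j$, and let $r_k=p(k+1)/(N_k+1)$. If $G_k$ is the observed cost, then

$$e_k=Q_k-q_k+\frac{I_kr_k}p(G_k-Q_k),\qquad E[e_k|\mathcal F_k]=(r_k-1)(q_k-Q_k).$$

With probability at least $1-\delta/2$, we have $|N_k-pk|\lesssim\sqrt{pk\Lambda}+\Lambda$ for all pairs and all $k\le2t$. Treating separately the cases where $p(k+1)$ is below or above a large multiple of $\Lambda$, we obtain

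$$r_k\lesssim\Lambda,\qquad|r_k-1|\lesssim\Lambda^{3/2}/\sqrt{p(k+1)}.$$

Stop all sums at the first violation of these predictable bounds.

Over an interval of length $n$, the conditional means add up to $\lesssim H\Lambda^{3/2}\sqrt{n/p_{\min}}$ in absolute value. The centered increments are $\lesssim H\Lambda/p_{\min}$, with conditional variance $\lesssim H^2\Lambda^2/p_{\min}$. The same bounds hold along the predictable actions $\mu_k(x)$.

By Freedman's inequality, except with further probability $\delta/2$, all subintervals of $[0,2t)$ of length at least $n_0=\lceil\Lambda/p_{\min}\rceil$ are $B$-regular. Here $B$ is a large constant times $H\Lambda^{3/2}/\sqrt{p_{\min}}$. If $t\ge n_0$, apply Lemma 2.2. Otherwise the trivial bound $2H$ suffices. ∎

### 2.2 A Matching Lower Bound

Consider deterministic stepsizes with $\alpha_0\in(0,1]$, $\alpha_k\in(0,1)$ for $k\ge1$, and

$$1/\alpha_{k+1}\le1/\alpha_k+1.\tag{9}$$

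These include constant stepsizes, $(k+1)^{-r}$ for $0<r\le1$, and $r/(k+r)$ for $r\ge1$. Put $\Omega_k=\prod_{j=1}^{k-1}(1-\alpha_j)^{-1}$, $\omega_k=\alpha_k\Omega_{k+1}$ and $\omega_{-1}=0$. Then (1) becomes

$$\Omega_kJ_k=(1-\alpha_0)J_0+\sum_{r<k}\omega_rG_r,\qquad k\ge1,\tag{10}$$

and (9) says exactly that the weights $\omega_k$ are nondecreasing.

**Theorem 2.** There are absolute constants $c>0$ and $H_0$ with the following property. For all $H\ge H_0$, $t\ge1$ and stepsizes as above, there are an MDP with $|X|,|A|\le(Ht)^{O(1)}$, an initial $J_0$, and a simulation satisfying (S) such that, with probability at least $2/3$ and under any tie-breaking rule,

$$\|V^{\mu_t}-V^*\|\ge c\min\{H,\ H^{7/2}/\sqrt t\}.$$

We first work in a simpler model, where the noise and the tie-breaking can be chosen directly. Let $\beta=\gamma^4$ and $h=1/(1-\beta)\in[H/4,H]$.

A *network* has finitely many nodes and a terminal $\top$ with a fixed value in $[0,h]$. Each action $a$ at a node $x$ puts nonnegative weights $p(y|x,a)$, of total at most $\beta$, on the nodes and $\top$. The values of a policy $\pi$ are the unique solution of

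$$V^\pi(x)=Q^\pi(x,\pi(x)),\qquad Q^\pi(x,a)=\sum_yp(y|x,a)V^\pi(y).$$

A *run* consists of a filtration $(\mathcal G_k)$, policies $\pi_k$ that are $\mathcal G_k$-measurable, and noises $\xi_k(x,a)$ that are $\mathcal G_{k+1}$-measurable, with $E[\xi_k|\mathcal G_k]=0$ and $|\xi_k|\le H/16$. It is *valid* if, for all $x$ and $k\le t$, the action $\pi_k(x)$ minimizes the *score*

$$\sum_{r<k}\omega_r\big(Q^{\pi_r}(x,a)+\xi_r(x,a)\big).$$

**Lemma 2.3.** Let $Y$ be the Markov chain on the nonnegative integers with $Y_0=0$ and the following moves. From 0 it moves up with probability $\theta$. From a positive state it moves up with probability $1/4+\theta$ and down with probability $1/4$. Otherwise it stays. There is an absolute $c_1\in(0,1/4]$ such that, if $\theta\sqrt n\le c_1$, the chain is stochastically monotone and $\Pr(Y_i=0)\ge1/2$ for all $i\le n$.

**Proof:** The up-probability at any state and the down-probability at the next state sum to at most one, which gives monotonicity. In particular, $\Pr(Y_i>0)$ is nondecreasing in $i$.

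The process $Y_i-\theta i$ is a martingale with bounded increments. Hence $EY_{2n}=2n\theta$ and $EY_{2n}^3\lesssim n^{3/2}$. Also $EY_{i+1}^2-EY_i^2\ge\Pr(Y_i>0)/2$. By the Cauchy–Schwarz inequality,

$$\tfrac n2\Pr(Y_n>0)\le EY_{2n}^2\le(EY_{2n}\,EY_{2n}^3)^{1/2}\lesssim n(\theta\sqrt n)^{1/2}.$$

Take $c_1$ small. ∎

**Lemma 2.4.** For large $H$, there are a network of size $(Ht)^{O(1)}$ and a run, valid with probability at least $0.9$, with

$$\|V^{\pi_t}-V^*\|\gtrsim\min\{H,H^{7/2}/\sqrt t\}.$$

In the construction, two nodes alternate between a high and a low value. Every rung of a long ladder follows the leader between them and always meets the high value, which hides the benefit of descending the ladder. Noise can sustain the alternation only for a limited time. It is then renewed by releasing one of about $H$ spare ladders.

**Proof:** *Parameters.* Put

$$L=\lfloor h/4\rfloor,\quad b=\beta^{L+1}\ge\tfrac12,\quad\phi=\frac4{bL},\quad m=\lfloor1/\phi\rfloor,\quad n=\Big\lceil\frac{t+1}m\Big\rceil,$$

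$$\sigma=\frac H{48},\quad\nu=\min\Big\{1,\frac{c_1\sigma h}{4\sqrt n}\Big\},\quad g=\frac{4\nu}h,\quad\theta=\frac g\sigma .$$

For large $H$, both $L$ and $m$ are of order $H$, and $\sigma\ge\nu$. Also $\theta\sqrt n\le c_1$. The terminal has value $h\nu$.

*The network.* The nodes are $z_+$, $z_-$ and the rungs $(j,i)$, $0\le i\le L$, of the ladders $j=0,\dots,m$.

- The only action at $(j,0)$ puts weight $\beta/2$ on each of $z_\pm$.
- At $(j,i)$ with $i\ge1$ there are two *exits*. Exit $\pm$ puts weight $\beta^{i+1}$ on $z_\pm$ and $(i-1)\beta^{i+1}/h$ on $\top$. The total is at most $\beta$, since $\beta(1+1/h)\le1$. There are also $t$ pairs of identical *descents*, each putting weight $\beta$ on $(j,i-1)$.
- At each of $z_\pm$, an action of *type* $j\in\{0,\dots,m\}$ puts weight $1-2/h$ on the node itself, $\phi/h$ on each of $(1,L),\dots,(j,L)$, and $(1-j\phi)/h$ on $(0,L)$. There is one action of type $m$, and there are $\lceil\log_2(20t)\rceil$ of each other type.

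*The policies.* Define signs recursively. With $\Delta_k=\sum_{r<k}\omega_r\eta_r$, let $\eta_k=+1$ if $\Delta_k\le0$, and $\eta_k=-1$ otherwise. Since the weights are nondecreasing, $|\Delta_k|\le\omega_{k-1}$.

Iteration $k\le t$ belongs to *phase* $s=1+\lfloor k/n\rfloor\le m$. In phase $s$, the ladders $1,\dots,s$ are *released*, and $\pi_k$ descends at all their rungs $i\ge1$. On the other ladders it takes exit $\eta_k$. It uses type $s-1$ at $z_{\eta_k}$ and type $m$ at $z_{-\eta_k}$. Among identical actions it takes one of least score.

We claim that, for some number $\bar z_k$,

$$V^{\pi_k}(z_\pm)=\bar z_k\pm\eta_k\nu,\qquad V^{\pi_k}(j,i)=\begin{cases}\beta^{i+1}\bar z_k,&j\text{ released},\\ \beta^{i+1}(\bar z_k+i\nu),&\text{otherwise}.\end{cases}\tag{11}$$

The equations at the rungs hold by substitution. Under (11), an action of type $j$ at $z\in\{z_+,z_-\}$ has the $Q$-value

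$$(1-2/h)V^{\pi_k}(z)+b(\bar z_k+L\nu)/h-g\min\{j,s\}.\tag{12}$$

The difference of the equations at $z_+$ and $z_-$ is therefore $4\nu/h=g$, which holds. Their sum determines $\bar z_k$, because $b\ne2$. This proves (11).

*Validity on the ladders.* All noises not specified below are zero. If a ladder is released at iteration $k\ge1$, then at iteration $k-1$ the two descents in the $k$-th pair at each of its rungs receive the noises $\sigma$ and $-\sigma$, in uniformly random order.

Fix a rung with $i\ge1$ and put $F=\sum_{r<k}\omega_r\beta^{i+1}(\bar z_r+(i-1)\nu)$. The exits have scores $F\pm\beta^{i+1}\nu\Delta_k$. So exit $\eta_k$ is a best exit, and its score lies in $[F-\nu\omega_{k-1},F]$.

If the ladder is not yet released, every descent has score $F$, and exit $\eta_k$ is a minimizer. If it is released and $k\ge1$, the noise-free part of each descent's score is at most $F$. One descent then has score at most $F-\sigma\omega_{k-1}$, so a descent is a minimizer. At $k=0$ all scores vanish.

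*Validity at $z_\pm$.* Fix an action of type $j<m$. Its *excess* is its score minus that of the type-$m$ action. By (12), their $Q$-values differ by $g\max\{s-j,0\}$ in phase $s$. The action receives noise only in phase $j+1$, so it enters that phase with zero excess.

During that phase we keep its excess at iteration $k$ equal to $\sigma\omega_{k-1}d_k$, where $d_k$ is a nonnegative integer, initially 0. Given $d_k$, let $y=d_k\omega_{k-1}/\omega_k$. Round $y$ randomly to $\lfloor y\rfloor$ or $\lceil y\rceil$, preserving its mean. Take one step of the chain of Lemma 2.3 from the result to obtain $d_{k+1}$, and set

$$\xi_k=\sigma(d_{k+1}-y-\theta).$$

This noise has conditional mean zero and is bounded by $3\sigma=H/16$. The new excess is $\sigma\omega_{k-1}d_k+\omega_k(g+\xi_k)=\sigma\omega_kd_{k+1}$, as required. After the phase the excess only grows. All excesses are thus nonnegative, and type $m$ is always a minimizer.

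The rounded value never exceeds $d_k$. So $d$ is stochastically dominated by $Y$, and $\Pr(d_k=0)\ge1/2$ throughout the phase. Use independent randomness for different actions. Then, except with probability $(t+1)/(20t)\le0.1$, at every iteration some action of type $s-1$ at $z_{\eta_k}$ has zero excess. In that case the run is valid.

*The error.* Descending ladder 0 shows that

$$V^*(0,L)\le b\,\frac{V^*(z_+)+V^*(z_-)}2\le b\bar z_t .$$

That ladder is never released, so (11) gives $V^{\pi_t}(0,L)-V^*(0,L)\ge bL\nu$. Since $n\lesssim1+t/H$, this has the claimed size. ∎

**Proof of Theorem 2:** We realize the run by sample paths of an MDP.

*The MDP.* Its states are the nodes, $\top$, a state $\bot$, $N$ *relays* for each node–action pair, and two absorbing *coin states* with costs $+1$ and $-1$. Every non-coin state moves to each coin state with probability $(1-\gamma)/2$. With the remaining probability $\gamma$ it moves as follows.

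- A node $x$ under action $a$ moves to a uniformly chosen relay of $(x,a)$.
- Such a relay moves to $y$ with probability $p(y|x,a)/\beta$, and otherwise to $\bot$.
- The states $\top$ and $\bot$ stay in place.

The cost at $\top$ is $(1-\gamma^2)h\nu\le1$, and the other non-coin costs are zero. To obtain a common action set, repeat actions without adding relays.

The two coin states cancel in expectation. Hence the nodes have their network values, and a relay of $(x,a)$ has value $Q^\pi(x,a)/\gamma^2$. A greedy policy at a node minimizes the average of $J_k$ over the relays of an action.

A path from a relay enters a coin state at a geometric time $\ell$ with $E\gamma^\ell=\gamma/(1+\gamma)$. By biasing only the choice between the two coin states, we can shift its expected cost by any $\zeta$ with $|\zeta|\le H/3$. The law of the path is affine in $\zeta$. Therefore *a random shift with conditional mean zero leaves the conditional law of the path unchanged*.

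*The simulation.* Generate the run of Lemma 2.4 alongside the algorithm. Let $\tau=1/(10t)$ and, for $k<t$,

$$\zeta_k(x,a)=\frac{\xi_k(x,a)}{\gamma^2}-\tau\mathbf 1\{a=\pi_{k+1}(x)\}+\tau\frac{\omega_{k-1}}{\omega_k}\mathbf 1\{a=\pi_k(x)\}.$$

Then $|\zeta_k|\le H/3$ and $|E[\zeta_k|\mathcal G_k]|\le\tau$.

At iteration $k$, use the shifts $\zeta_k$ with probability $1-\tau$. Otherwise use the shifts $-(1-\tau)E[\zeta_k|\mathcal G_k]/\tau$, which are bounded by one. Given the shifts, draw all paths of $\mu_k$ independently. Paths from the relays of $(x,a)$ get the shift of $(x,a)$, and all other paths get none. From iteration $t$ on, use no shifts. The shifts have mean zero given $\mathcal G_k$ and all earlier simulation, so (S) holds.

By Hoeffding's inequality, we can choose $N=(Ht)^{O(1)}$ such that, with probability at least $0.9$, every relay average of observed costs before iteration $t$ is within $\tau/(4t)$ of its shifted mean. With probability at least $0.7$, this holds, the run is valid, and the shifts $\zeta_k$ are always used. We work on this event.

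*The algorithm follows the run.* Let $J_0=-\alpha_0\tau/8$ on the relays of the pairs $(x,\pi_0(x))$, and $J_0=0$ elsewhere. Then $\mu_0=\pi_0$ at the nodes.

Suppose that $\mu_r=\pi_r$ for $r<k$. In (10), the indicator terms of the shifts telescope. So $\Omega_k$ times the relay average of $J_k$ for $(x,a)$ equals

$$\gamma^{-2}\,\mathrm{score}_k(x,a)-\tau\omega_{k-1}\mathbf 1\{a=\pi_k(x)\},$$

up to an error of at most $\tau\omega_0/8+\tau\omega_{k-1}/4\le3\tau\omega_{k-1}/8$. By validity, $\pi_k(x)$ is the unique minimizer, apart from its repetitions. Induction gives $\mu_t=\pi_t$, and Lemma 2.4 completes the proof. ∎

### 2.3 TD($\lambda$)-Based Policy Evaluation

For $\lambda\in[0,1)$, replace $G_t(x)$ in (1) by the $\lambda$-return of the path $x=x_0,x_1,\dots$:

$$G_t(x)=(1-\lambda)\sum_{j\ge0}\lambda^j\Big[\sum_{i=0}^j\gamma^iC(x_i,\mu_t(x_i))+\gamma^{j+1}J_t(x_{j+1})\Big].$$

Put $\kappa=(1-\gamma)/(1-\gamma\lambda)$ and $\kappa_*=\min\{\kappa,1/2\}$.

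**Theorem 3.** Assume (S) and $\alpha_t=1/(t+1)$. With probability at least $1-\delta$, for all $t\ge1$,

$$\|V^{\mu_t}-V^*\|\lesssim H^9\Lambda_t^{5/2}\,t^{-\kappa_*}.$$

Conversely, for each $t\ge2$ there is an MDP with at most five states and two actions on which, with $J_0=0$ and independent paths, the error is at least $\gamma^2t^{-\kappa_*}/4$ with probability at least $1/24$.

The power of $H$ in this theorem is not optimized.

**Proof:** Let $U_k=E[G_k|\mathcal F_k]$, $w_k=G_k-U_k$, $\ell_k=T_{\mu_k}U_k$ and $E_k=\|J_k-V^*\|$. By induction, $J_k$ and $G_k$ are bounded by $H$. The definition of the $\lambda$-return gives

$$U_k=(1-\lambda)TJ_k+\lambda\ell_k,\qquad U_k-J_k=(I-\gamma\lambda P_{\mu_k})^{-1}(TJ_k-J_k).\tag{13}$$

Since $\ell_k=TJ_k+\gamma P_{\mu_k}(U_k-J_k)$, both $U_k$ and $\ell_k$ are within $3HE_k$ of $V^*$.

Define $q_k$, $e_k$, $S_k$ and $R_k$ as in Section 2.1, with $U_k$ in place of $V_k$. Then (5) and (7) still hold, and $\min_aS_k(\cdot,a)=kTJ_k$. Work on the event in the proof of Theorem 1. Fix $t$, and put

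$$\Lambda=\Lambda_t,\quad B=4H\sqrt{2\Lambda},\quad\rho=\kappa_*\Big(1-\frac1{2\Lambda}\Big),\quad Z=\max\Big\{B,\max_{1\le k\le t}k^\rho E_k\Big\}.$$

Then $1/(4H)\le\rho\le1/2$, $\kappa-\rho\ge1/(4H\Lambda)$ and $t^{-\rho}\le2t^{-\kappa_*}$.

*Bounding the regret.* Let $2n\le u\le t$, and let bars denote averages over $[u-n,u)$. For $k$ in this interval, $u(J_u-J_k)=\sum_{j=k}^{u-1}(U_j+w_j-J_k)$. Hence

$$M_u:=\max_{u-n\le k<u}\|J_u-J_k\|\le8HZnu^{-1-\rho}+B/\sqrt n .$$

By (7), $T_{\mu_u}\bar U\le\bar\ell+B/\sqrt n-(R_u-R_{u-n})/n$. Together with (13), this gives

$$(I-\gamma\lambda P_{\mu_u})(\ell_u-\bar\ell)\le(1-\lambda)M_u+\frac B{\sqrt n}-\frac{R_u-R_{u-n}}n .$$

Inverting as in Lemma 2.1, we obtain

$$\frac{R_u-R_{u-n}}n\le\bar\ell-\ell_u+\frac{2HB}{\sqrt n}+8HZnu^{-1-\rho}.\tag{14}$$

For $2n\le v\le t$, sum (14) over $u=2n,\dots,v$, and add $n$ times its instance $u=v$. The left side is at least $R_v-R_{2n}$. On the right, the terms $\ell_k-V^*$ have total absolute coefficient at most $4n$, and each has norm at most $3HZn^{-\rho}$. The definition of $R_{2n}$ gives $\|R_{2n}\|\lesssim HZn^{1-\rho}$. Since $1/\rho\le4H$, it follows that

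$$\|R_v\|\lesssim H^2Zn^{1-\rho}+HBv/\sqrt n .$$

For $\theta\in(0,1/2]$ with $\theta^2v\ge1$, take $n=\lceil\theta^2v\rceil$. Then

$$\|R_v\|\lesssim(H^2\theta Z+HB/\theta)\,v^{1-\rho}.\tag{15}$$

If $\theta^2v<1$, then (15) follows from $\|R_v\|\le2Hv+B\sqrt v$.

*Bounding the error.* By (13) and the definition of $R_v$,

$$vJ_v=(1-\lambda)\sum_{k<v}TJ_k+\lambda vTJ_v+\lambda R_v+\sum_{k<v}\big(w_k-\lambda e_k(\cdot,\mu_k(\cdot))\big).$$

Since $T$ is a $\gamma$-contraction with fixed point $V^*$,

$$(1-\gamma\lambda)vE_v\le\gamma(1-\lambda)\sum_{k<v}E_k+\|R_v\|+B\sqrt v .$$

We have $\gamma(1-\lambda)/(1-\gamma\lambda)=1-\kappa$ and $\sum_{k<v}E_k\le2H+Zv^{1-\rho}/(1-\rho)$. So (15) gives, for an absolute $c_2\ge1$,

$$v^\rho E_v\le\Big(1-\frac1{4H\Lambda}\Big)Z+c_2\big(H^3\theta Z+H^2B/\theta\big).$$

Choose $\theta=1/(8c_2H^4\Lambda)$ and maximize over $v\le t$. This yields $Z\lesssim H^7\Lambda^2B$. The standard greedy-policy bound $\|V^{\mu_t}-V^*\|\le2HE_t$ proves the first claim.

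*Sharpness for $\kappa\le1/2$.* Take two absorbing states with values 0 and 1. The estimate at the second is $1-r$, where

$$r=\prod_{k=1}^t(1-\kappa/k)\ge(1-\kappa)t^{-\kappa}.$$

A third state chooses between moving to the first at cost $\gamma(1-r/2)$ and moving to the second at no cost. The greedy policy takes the latter action and loses $\gamma r/2\ge\gamma t^{-\kappa}/4$.

*Sharpness for $\kappa>1/2$.* Let a zero-cost state $y$ move with equal probabilities to absorbing states with costs $\pm1$. Then $J_t(y)$ is a weighted sum of independent signs with variance at least $\gamma^2/(2t)$. By the Paley–Zygmund inequality and symmetry, $J_t(y)\le-\gamma/(2\sqrt t)$ with probability at least $1/24$.

Let another state choose between a free move to a zero-cost absorbing state and a move to $y$ at cost $\gamma^2/(4\sqrt t)$. On this event the greedy policy takes the latter action and loses that cost. ∎

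## 3. CONCLUDING REMARKS

Optimistic PI with sample averages has a multi-policy improvement property of its own. Parallel rollout and policy switching improve the best member of a fixed set of policies. Optimistic PI approximately improves the average of its recent policies, on every time scale. This property replaces the contraction argument, and for Monte Carlo evaluation it removes the discount factor from the exponent of $t$.

Theorem 2 uses paths that individually have the correct law but are dependent across starting states, in a way that varies with the past. It shows that (4) cannot be improved beyond logarithmic factors under (S). It does not determine the power of $H$ for independent paths, where Theorem 1 applies but may not be tight.

Corollary 2.1 requires a fixed starting distribution and updates only the starting pair. In on-line control, or when every visited pair is updated, the sampling frequencies depend on the current policy. The errors in (5) then need not be regular, and the results here do not apply.
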